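# Variable selection in log-contrast regression with ill-conditioned compositional covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Related taxa in a microbial community can have almost proportional abundances, and the known guarantees for sparse log-contrast regression then break down. We study a stepwise procedure that adds components two at a time. We prove that it runs in polynomial time, is sign consistent and reproduces the oracle least-squares estimator, under a condition that compares the design with an arbitrary, unknown electrical network. The condition follows from the irrepresentability condition of Lin et al. (2014), imposed on all sparse vectors but with zero margin, and also from a lower bound on the sparse eigenvalues. It covers designs satisfying neither: for $s$ active components out of $p$, a sample of order $s\log p$ suffices for Brownian motion on any phylogeny and for Gaussian free fields on any graph. For every design and every coefficient, our signal requirement is within a factor of order $(\log p)^{1/2}$ of a lower bound, provided that the constant in our condition is bounded. Under uniform irrepresentability, the signal requirement and the $\ell_\infty$ bound both improve on those of Lin et al. by a factor of order at least $s$.

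*Some key words:* Compositional data; Effective resistance; Log-contrast model; Oracle property; Sign consistency; Stepwise regression.

## 1. Introduction

When covariates are proportions, only their ratios carry information, and regression is commonly based on the log-contrast model of Aitchison & Bacon-Shone (1984). Lin et al. (2014) fitted this model in high dimensions by a zero-sum lasso. They proved sign consistency and an $\ell_\infty$ bound under a compositional irrepresentability condition. Later work has treated several constraints (Shi et al., 2016), sequencing counts (Shi et al., 2022) and multiplicative measurement error (Tan et al., 2024). The sign consistency theorem in the last of these papers rests on the same condition.

In unconstrained regression, irrepresentability can be avoided by concave penalties (Zhang, 2010; Loh & Wainwright, 2017) or stepwise searches (Zhang, 2011; Zhu et al., 2020). Sharper results hold for nearly isotropic designs (Ndaoud & Tsybakov, 2020; Chen et al., 2026). These guarantees deteriorate, or cease to apply, as the smallest sparse eigenvalue tends to zero. Best subset selection is less sensitive to dependence (Guo et al., 2020; Gao & Aragam, 2025) but is intractable in general. Indeed, under a standard complexity assumption, no polynomial-time sparse estimator matches its prediction rate on all designs (Zhang et al., 2014).

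The closest work concerns ill-conditioned Gaussian designs with special structure. Kelner et al. (2020) used greedy selection and electrical arguments to learn graphical models without condition number bounds; there the response is itself a vertex of the model. Kelner et al. (2021) allowed an arbitrary sparse regression function when the covariates have a known dependence graph of small treewidth. Kelner et al. (2023) treated covariance matrices with few outlying eigenvalues.

In this paper we establish sign consistency for a class of designs that permits an unknown graph of any treewidth and any number of small eigenvalues. Stepwise selection of log-ratios is an existing practice (Bates & Tibshirani, 2019). Our use of forward and backward moves follows Zhang (2011), and the comparison of joint with individual gains is in the spirit of Das & Kempe (2011). We add two arguments. First, the identity of Foster (1949) shows that some pair of components always captures a fair share of the unexplained signal. Second, a counting argument with hitting probabilities reduces the separation of all competing models to two distances for each active component.

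## 2. Variable selection and the irrepresentability condition

Let $X=(x_{ij})$ be an $n\times p$ matrix of positive compositions and put $Z=(z_1,\ldots,z_p)=(\log x_{ij})$. The model is
$$
y=Z\beta^*+\varepsilon,\qquad \sum_{j=1}^p\beta_j^*=0. \tag{1}
$$
The design is deterministic until § 5. We assume only that $E\exp(a^{\mathrm T}\varepsilon)\le\exp(\sigma^2\|a\|_2^2/2)$ for all $a\in\mathbb R^n$. This covers independent $N(0,\sigma^2)$ errors, which we call normal noise, and it is preserved when an intercept is removed by centring. Let $S$ be the support of $\beta^*$, with $2\le s=|S|<p$, and let $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.

Write $\langle a,b\rangle_n=a^{\mathrm T}b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. For $J\subset\{1,\ldots,p\}$, let $H_J$ be the space of zero-sum vectors supported in $J$, let $P_J$ be the orthogonal projection onto $ZH_J$, and put
$$
Q(J)=\|y-P_Jy\|_n^2 .
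$$
If $Z$ is injective on $H_J$, let $\hat\beta^J$ be the least-squares estimator over $H_J$, and define a symmetric matrix $\Omega_J$ by
$$
u^{\mathrm T}\Omega_Ju=\max_{h\in H_J}\,(2u^{\mathrm T}h-\|Zh\|_n^2)\qquad(u\in\mathbb R^J). \tag{2}
$$
Under normal noise, $\hat\beta^J$ has covariance matrix $\sigma^2\Omega_J/n$. We call $\hat\beta^S$ the oracle estimator. Put $\varphi=\|\Omega_S\|_\infty$, the largest absolute row sum. The rows of $\Omega_S$ sum to zero, so $\Omega_S(j,j)\le\varphi/2$.

For $k\notin S$, let $\sum_{j\in S}\omega_{kj}z_j$, with $\sum_j\omega_{kj}=1$, be the point nearest to $z_k$ in the affine hull of the active columns. The $\omega_{kj}$ with $j\ne r$ are the coefficients in the regression of $z_k-z_r$ on the log-ratios $z_j-z_r$, for any reference $r\in S$. Hence Condition 1 of Lin et al. (2014) can be written as follows.

*Condition* 1. The matrix $Z$ is injective on $H_S$, and $\max_{k\notin S}|\sum_{j\in S}\omega_{kj}\,\mathrm{sgn}(\beta_j^*)|\le1-\xi$.

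Their estimator minimizes $\|y-Z\beta\|_n^2/2+\lambda_1\|\beta\|_1$ over zero-sum vectors. Their Theorem 1 assumes normal noise, $\max_j\|z_j\|_n\le1$, Condition 1 with margin $\xi>0$, and
$$
\lambda_1\ge c_1\sigma\{(\log p)/n\}^{1/2}/\xi,\qquad \beta_{\min}>3\varphi\lambda_1/2, \tag{3}
$$
where $c_1>2\surd2$. It gives, with high probability, a solution with the correct signs and $\ell_\infty$ error at most $3\varphi\lambda_1/2$.

Our results use, in place of $\xi$ and $\varphi$, the distances
$$
\delta_j=\min\Big\{\Omega_S(j,j)^{-1/2},\ \min_{k\notin S}\|z_j-z_k\|_n\Big\}\qquad(j\in S). \tag{4}
$$
The first term is the distance from $z_j$ to the affine hull of the other active columns. The second is the distance to the nearest inactive column.

We say that Condition 1 holds *uniformly to order* $m$ if it holds for every nonzero zero-sum vector with at most $m$ nonzero entries.

**Proposition 1.** (i) *If Condition* 1 *holds with margin $\xi\ge0$ for every zero-sum vector with support $S$, then $\xi\le2/s$ and $\delta_j\ge s\xi/(8\varphi)^{1/2}$ for all $j\in S$.*

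(ii) *If Condition* 1 *holds uniformly to order $m$ with $\xi=0$, then the off-diagonal entries of $\Omega_J$ are nonpositive whenever $|J|\le m$.*

By part (i), there is no design for which (3) covers all sign patterns without losing a factor of order $s$. Part (ii) says that uniform irrepresentability makes each $\Omega_J$ a graph Laplacian. It is a form of the correspondence between Laplacians and simplices without obtuse dihedral angles (Fiedler, 2011), and it motivates the condition in § 4.

## 3. Computation

### 3·1. *Pairwise stepwise algorithm*

For $t>0$, call a set $A$ *$t$-stable* if
$$
Q(A\setminus\{k\})-Q(A)\ge t\quad(k\in A),\qquad Q(A)-Q(A\cup\{j,k\})\le3t\quad(1\le j,k\le p).
$$
Given $\lambda>0$, the following algorithm finds a $\lambda^2$-stable set.

*Algorithm* 1. Pairwise stepwise selection.

*Step* 1. Let $\ell$ be the least nonnegative integer with $2^\ell\lambda^2\ge\|y\|_n^2$. Set $A=\emptyset$ and $t=2^\ell\lambda^2$.

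*Step* 2. If deleting one component raises $Q$ by less than $t$, make the cheapest deletion. Otherwise, if adding one or two components lowers $Q$ by more than $3t$, make the best addition. Repeat until $A$ is $t$-stable.

*Step* 3. If $t>\lambda^2$, halve $t$ and return to Step 2.

*Step* 4. Output $\hat S=A$ and a least-squares fit $\hat\beta$ over $H_A$.

Each move lowers $Q(A)+4t|A|/3$ by more than $t/3$, so the algorithm terminates. While $Z$ is injective on $H_A$, a move costs $O(np^2)$ arithmetic operations. The procedure depends on the covariates only through log-contrasts, so it is scale invariant, and it is permutation invariant apart from ties.

### 3·2. *Tuning parameter selection and initialization*

Our theory takes $\lambda$ to be at least
$$
\lambda_0=8\sigma\{(K\log p)/n\}^{1/2},
$$
where $K$ is the constant in Condition 2 below. When $\sigma$ is unknown, the *self-tuned version* starts from $t=\|y\|_n^2$ and stops halving as soon as the current stable set satisfies $t\le512KQ(A)(\log p)/n$.

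The *safeguarded version* takes an integer $m$ as a further input and first computes the zero-sum lasso. If the lasso support has at most $m/2$ elements and is $\lambda^2$-stable, the least-squares fit on it is returned. Otherwise Algorithm 1 is run.

## 4. Theoretical properties

A network on a finite set $J$ is a family of conductances $c_{jk}=c_{kj}\ge0$. Its Laplacian $L$ is defined by $u^{\mathrm T}Lu=\sum_{j<k}c_{jk}(u_j-u_k)^2$. For a connected network and $A\subset J$, let
$$
R_A(j,k)=\max\{(u_j-u_k)^2:\ u^{\mathrm T}Lu\le1,\ u\text{ is constant on }A\}.
$$
This is the effective resistance between $j$ and $k$ when the vertices of $A$ are wired together. We write $\preceq$ for the positive semidefinite order. Given an integer $m$, call $J$ admissible if $S\subset J$ and $|J|\le m$.

*Condition* 2. There is a constant $K\ge1$ such that, for every admissible $J$, the matrix $Z$ is injective on $H_J$ and some connected network on $J$ satisfies
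$$
\Omega_J\preceq KL, \tag{5}
$$
$$
\|(I-P_A)(z_j-z_k)\|_n^2\le R_A(j,k)\qquad(A\subset J;\ j,k\in J). \tag{6}
$$

Inequality (5) is a sparse eigenvalue bound in which the Euclidean norm is replaced by the energy of a network. Inequality (6) takes the place of column normalization. The conductances can be arbitrarily unequal and may depend on $J$, and the algorithm never uses them.

Call $q$ a *resistance form* if $q(h)=h^{\mathrm T}L^+h$ for zero-sum $h\in\mathbb R^p$, where $L^+$ is the pseudoinverse of the Laplacian of a connected network. The vertex set must contain $\{1,\ldots,p\}$, and $h$ is extended by zeros.

**Proposition 2.** *Condition* 2 *holds in each of the following cases:*

(i) *with $K=1$, if Condition* 1 *holds uniformly to order $m$ with $\xi=0$;*

(ii) *with $K=4/\kappa$, if $\max_{j,k}\|z_j-z_k\|_n\le2$ and, for some $\kappa>0$, $\|Zh\|_n^2\ge\kappa\|h\|_2^2$ on $H_J$ for every admissible $J$;*

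(iii) *with constant $K$, if there are $a>0$ and a resistance form $q$ such that $aq(h)\le\|Zh\|_n^2\le Kaq(h)$ on $H_J$ for every admissible $J$.*

Our main result requires no normalization of the columns.

**Theorem 1.** *Suppose that Condition* 2 *holds with $m\ge35K^2s$, that $\lambda\ge\lambda_0$, and that*
$$
\delta_j|\beta_j^*|\ge21K^2\lambda\qquad(j\in S). \tag{7}
$$
*Then, with probability at least $1-3/p$, Algorithm* 1 *makes at most $123K^2s\ell$ moves, and its output has the following properties:*

(i) *sign consistency, $\mathrm{sgn}(\hat\beta)=\mathrm{sgn}(\beta^*)$;*

(ii) *the oracle property, $\hat\beta=\hat\beta^S$.*

*Consequently, for $0<\alpha<1$, with probability at least $1-3/p-\alpha$,*
$$
\|\hat\beta-\beta^*\|_\infty\le\sigma\Big\{\frac{2\max_j\Omega_S(j,j)\log(2s/\alpha)}{n}\Big\}^{1/2}\le\sigma\Big\{\frac{\varphi\log(2s/\alpha)}{n}\Big\}^{1/2}. \tag{8}
$$

To compare Theorem 1 with (3), suppose that $\max_j\|z_j\|_n\le1$, which forces $\varphi\ge1/2$, and that Condition 1 holds uniformly to order $35s$ with margin $\xi>0$. Then $K=1$. By Proposition 1, requirement (7) with $\lambda=\lambda_0$ is met when
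$$
\beta_{\min}\ge\frac{476\,\varphi^{1/2}}{s\xi}\,\sigma\Big(\frac{\log p}{n}\Big)^{1/2}.
$$
This is smaller than the requirement in (3) by a factor of order $s\varphi^{1/2}$. Since $\xi\le2/s$, bound (8) with $\alpha=1/p$ gains at least the same factor. Theorem 1 also applies when $\xi=0$.

In case (ii) of Proposition 2, with $\kappa$ fixed, Theorem 1 gives the signal level $\sigma\{(\log p)/n\}^{1/2}$ familiar from concave and stepwise methods. In case (iii), the sparse eigenvalues can be arbitrarily small while $K$ stays bounded.

If some coefficients are weak, the number of selection errors is proportional to the number of weak coefficients.

**Theorem 2.** *Assume the conditions of Theorem* 1 *except* (7), *and let $w$ be the number of $j\in S$ for which* (7) *fails. With probability at least $1-3/p$, the same bound on the number of moves holds, and*
$$
|S\setminus\hat S|\le2w,\qquad|\hat S\setminus S|\le52K^2w,\qquad\|Z(\hat\beta-\beta^*)\|_n^2\le27Ks\lambda^2 .
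$$

Standard testing arguments show that $\delta_j$ is the right scale for the $j$th coefficient.

**Proposition 3.** *Assume normal noise. Fix $\beta^*$, any design injective on $H_S$, and $j\in S$. Put $\Delta=n^{1/2}\delta_j|\beta_j^*|/\sigma$.*

(i) *There is a zero-sum vector $\beta'$ with at most $s$ nonzero entries such that every estimator of the support errs with probability at least $\Phi(-\Delta/2)$ at $\beta^*$ or at $\beta'$. Here $\Phi$ is the standard normal distribution function.*

(ii) *Suppose that $N\ge1$ inactive components satisfy $\|z_k-z_j\|_n\le2\delta_j$. Consider $\beta^*$ and the $N$ vectors obtained by moving $\beta_j^*$ to one of these components. Every estimator of the support errs at one of these vectors with probability at least $1-(8\Delta^2+\log2)/\log(N+1)$.*

For bounded $K$ and $\lambda=\lambda_0$, condition (7) asks that $\Delta$ be at least a constant multiple of $(\log p)^{1/2}$. It is therefore within that factor of the lower bound for every design, and within a constant when $\log N$ is of order $\log p$.

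Condition 2 does not follow from Condition 1 for a single sign pattern. The safeguarded version covers that case as well.

**Proposition 4.** (i) *The statistical conclusions of Theorems* 1 *and* 2 *hold for the safeguarded version. Suppose instead, without Condition* 2, *that $s\le m/2$, $\max_j\|z_j\|_n\le1$, $\lambda\ge8\sigma\{(\log p)/n\}^{1/2}$ and $\beta_{\min}>3\varphi\lambda/2$. Then, outside an event of probability $3/p$, this version returns $\hat\beta^S$, with the correct signs, whenever the lasso selects $S$.*

(ii) *Suppose that Condition* 2 *holds with $m\ge35K^2s$, that $n\ge3072K^2s\log p$, and that $\delta_j|\beta_j^*|\ge120K^2\lambda_0$ for all $j\in S$. Then the self-tuned version returns $\hat\beta^S$, with the correct signs, with probability at least $\mathrm{pr}\{\sigma^2/2\le Q(S)\le2\sigma^2\}-3/p$.*

Thus, for $s\le m/2$, one estimator enjoys both Theorem 1 and the guarantee of Lin et al., the latter with a larger constant $c_1$. Under normal noise, $nQ(S)/\sigma^2$ is chi-squared with at least $n-s$ degrees of freedom, so the probability in (ii) tends to one as $p\to\infty$.

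## 5. Examples

### 5·1. *An orthogonal basis*

Following Lin et al., let $x_{ij}$ be proportional to $\exp(w_{ij})$, where $W=(w_1,\ldots,w_p)$ satisfies $W^{\mathrm T}W=nI$, and assume normal noise. Then $K=1$, $\Omega_S=I-11^{\mathrm T}/s$, $\omega_{kj}=1/s$ and $\delta_j^2=s/(s-1)$. Proposition 3(ii) applies with $N=p-s$.

Here the lasso itself, and not only its analysis, loses a factor of order $s$. Suppose that exactly one coefficient is negative, and put
$$
M=\max_{k\notin S}\Big\langle w_k-s^{-1}\sum_{j\in S}w_j,\ \varepsilon\Big\rangle_n .
$$
If the lasso has the correct signs, its optimality conditions give $\lambda_1(1-2/s)+M\le\lambda_1$, and it equals $\hat\beta^S-\lambda_1\Omega_S\,\mathrm{sgn}(\beta_S^*)$ on $S$. Its negative entry therefore differs from that of the oracle estimator by $2\lambda_1(s-1)/s\ge(s-1)M$. As $p-s\to\infty$, this lower bound is of order $s\sigma\{\log(p-s)/n\}^{1/2}$.

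### 5·2. *Logistic normal designs*

Now let the rows of $W$ be independent $N_p(\theta,\Sigma)$ vectors, independent of $\varepsilon$, and centre $y$ and the columns of $Z$.

**Corollary 1.** *Suppose that $q(h)\le h^{\mathrm T}\Sigma h\le K_0q(h)$ for all zero-sum $h$, where $q$ is a resistance form. Put $K=4K_0$ and $m=\lceil35K^2s\rceil$. If $n\ge81m\log p+1$, then with probability at least $1-2/p$, Condition* 2 *holds and each $\delta_j$ is within a factor* 2 *of its population counterpart.*

One can take $K_0=1$ whenever the log-abundances are coordinates of a Gaussian vector whose precision matrix $\Theta$ has nonpositive off-diagonal entries and nonnegative row sums. To see this, put $c_{jk}=-\Theta_{jk}$ and join each vertex $j$ to one extra vertex with conductance $\sum_k\Theta_{jk}$. The resulting resistance form is $h^{\mathrm T}\Theta^{-1}h$.

This class contains independent log-abundances with arbitrary variances, Brownian motion on any phylogeny with arbitrary positive branch lengths, and Gaussian free fields on any graph. It also contains $\Sigma=(\rho^{|j-k|})$ for every $\rho\in[0,1)$, the family used in the simulations of Lin et al. In all these cases the required sample size is a universal constant times $s\log p$.

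For a concrete case, let $g_0,\ldots,g_p$ be independent standard normal $n$-vectors, let $0<\eta\le1$, and put
$$
w_1=g_0+\eta g_1,\quad w_2=g_0+\eta g_2,\quad w_k=g_k\ \ (k\ge3),\qquad\beta^*=\eta^{-1}(1,-1,0,\ldots,0)^{\mathrm T}.
$$
The response then depends on the ratio of two sister taxa. The population value of $\delta_j|\beta_j^*|$ is $\surd2$. Hence Theorem 1 applies once $n$ exceeds a universal multiple of $(1+\sigma^2)\log p$, for every $\eta$, although the smallest sparse eigenvalue is $O(\eta^2)$.

By contrast, if the lasso selects $\{1,2\}$, its residual $r$ is a nonzero vector in the span of the centred versions of $g_1-g_2$ and $\varepsilon$. Its optimality conditions give
$$
|(g_k-g_l)^{\mathrm T}r|\le\eta\|g_1-g_2\|_2\|r\|_2\qquad(k,l\ge3).
$$
For $p\ge5$, almost surely no unit vector in this span is orthogonal to both $g_3-g_4$ and $g_4-g_5$. Hence, for fixed $n$ and $p$, the probability that any $\lambda_1>0$ selects $S$ tends to zero as $\eta\to0$.

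## 6. Discussion

Unconstrained regression is the special case of (1) in which one column is zero and its coefficient is minus the sum of the others. Taking that column to be the extra vertex in § 5·2, Theorem 2 gives prediction error of order $\sigma^2s(\log p)/n$ in polynomial time for every Gaussian free field design, once $n$ exceeds a constant multiple of $s\log p$. To our knowledge this is new for general graphs.

We have not optimized the numerical constants or the powers of $K$, and for nearly isotropic designs the results cited in § 1 are sharper in this respect. A factor of up to $(\log p)^{1/2}$ also remains between Theorem 1 and Proposition 3 when an active component has few close competitors. We do not know whether a polynomial-time procedure can close this gap for every design satisfying Condition 2.

## Appendix

*Preliminaries.* Let $e_j$ be the $j$th coordinate vector, and let $Z$ be injective on $H_J$, where $|J|\ge2$. The maximizer in (2) is $\Omega_Ju$, so
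$$
\langle Z\Omega_Je_j,Zh\rangle_n=h_j\qquad(h\in H_J). \tag{A1}
$$
By the Cauchy–Schwarz inequality,
$$
\min\{\|Zh\|_n^2:h\in H_J,\ h_j=1\}=1/\Omega_J(j,j), \tag{A2}
$$
with minimizer $\Omega_Je_j/\Omega_J(j,j)$. It follows that
$$
Q(J\setminus\{j\})-Q(J)=(\hat\beta_j^J)^2/\Omega_J(j,j). \tag{A3}
$$
Also, (2) shows that
$$
u^{\mathrm T}\Omega_Ju=\|P_Jr\|_n^2\quad\text{if }u_j=\langle z_j,r\rangle_n\text{ for all }j\in J. \tag{A4}
$$

The first two parts of the next lemma are classical; the second is Foster's identity.

**Lemma A1.** *Consider a connected network on $J$. Let $A\subset J$ be nonempty and put $B=J\setminus A$. Define $L^A$ by letting $u^{\mathrm T}L^Au$ be the minimum of $\bar u^{\mathrm T}L\bar u$ over extensions $\bar u$ of $u\in\mathbb R^A$ to $J$.*

(a) *The matrix $L^A$ is a Laplacian. There are $\pi_{kj}\ge0$, with $\sum_{j\in A}\pi_{kj}=1$ for each $k\in B$, such that $L_{jj}-L^A_{jj}=\sum_{k\in B}c_{jk}\pi_{kj}$ for $j\in A$.*

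(b) *We have $\sum_{j<k}c_{jk}R_A(j,k)=|B|$.*

(c) *If $Z$ is injective on $H_J$ and* (6) *holds, then $c_{jk}\|z_j-z_k\|_n^2\le1$ for all $j\ne k$. If also $|A|\ge2$, then $L^A_{jj}\le\Omega_A(j,j)$ for $j\in A$.*

*Proof.* Parts (a) and (b) are trivial if $B$ is empty. Otherwise $L_{BB}$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $\pi=-L_{BB}^{-1}L_{BA}$ is nonnegative, and $L1=0$ gives $\pi1=1$. The matrix $L^A=L_{AA}+L_{AB}\pi$ has zero row sums, nonpositive off-diagonal entries and the stated diagonal. This proves (a).

For (b), let $b_{jk}$ be the restriction of $e_j-e_k$ to $B$. Shifting $u$ so that it vanishes on $A$ gives $R_A(j,k)=b_{jk}^{\mathrm T}L_{BB}^{-1}b_{jk}$. Since $\sum_{j<k}c_{jk}b_{jk}b_{jk}^{\mathrm T}=L_{BB}$, the sum in (b) equals $\mathrm{tr}(L_{BB}^{-1}L_{BB})=|B|$.

For (c), the inequality $u^{\mathrm T}Lu\ge c_{jk}(u_j-u_k)^2$ gives $c_{jk}R_\emptyset(j,k)\le1$, and the first claim follows from (6). For $a\in A\setminus\{j\}$, (A2) and (6) give
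$$
1/\Omega_A(j,j)=\|(I-P_{A\setminus\{j\}})(z_j-z_a)\|_n^2\le R_{A\setminus\{j\}}(j,a)=1/L^A_{jj}.\qquad\square
$$

*The noise event.* Put $\nu=8\sigma^2(\log p)/n$, so that $\lambda_0^2=8K\nu$. Let $\mathcal E$ be the event on which
$$
\|(P_{S\cup F}-P_S)\varepsilon\|_n^2\le\nu|F|,\qquad(\hat\beta_j^S-\beta_j^*)^2\le\nu\,\Omega_S(j,j),\qquad\|P_S\varepsilon\|_n^2\le\nu s \tag{A5}
$$
for all $F\subset S^{\mathrm c}$ and $j\in S$.

For an orthogonal projection $P$ of rank at most $f$, Theorem 2.1 of Hsu et al. (2012) gives
$$
\mathrm{pr}[\|P\varepsilon\|_2^2>\sigma^2\{f+2(fx)^{1/2}+2x\}]\le e^{-x}\qquad(x>0).
$$
Taking $x=2f\log p$ and using $\log p\ge1$, we obtain $\mathrm{pr}(\|P\varepsilon\|_n^2>\nu f)\le p^{-2f}$.

The projection $P_{S\cup F}-P_S$ has rank at most $|F|$. By (A1), $\hat\beta_j^S-\beta_j^*=\langle Z\Omega_Se_j,\varepsilon\rangle_n$ and $\|Z\Omega_Se_j\|_n^2=\Omega_S(j,j)$, so the second inequality in (A5) concerns a projection of rank one. Therefore
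$$
\mathrm{pr}(\mathcal E^{\mathrm c})\le(e^{1/p}-1)+sp^{-2}+p^{-2s}\le3/p .
$$

**Lemma A2.** *Assume Condition* 2 *and $\mathcal E$. Let $t\ge\lambda_0^2$, and let $A$ be $t$-stable with $|A\cup S|\le m$. Put $d=|S\setminus A|$ and $f=|A\setminus S|$. Then*
$$
Q(A)\le Q(S)+3Kdt,\qquad f\le26K^2d,\qquad\|Z(\hat\beta^A-\hat\beta^S)\|_n^2\le13Kdt .
$$
*Moreover, at most $d/2$ indices $j\in S\setminus A$ satisfy $\delta_j|\hat\beta_j^S|\ge20K^2t^{1/2}$.*

*Proof.* Let $J=A\cup S$ and take the network supplied by Condition 2. A singleton is never stable, so either $A$ is empty or $|A|\ge2$.

We first bound the signal left unexplained by $A$. Put $r=y-P_Ay$ and $u_j=\langle z_j,r\rangle_n$. The vector $v=(I-P_A)(z_j-z_k)$ lies in $ZH_{A\cup\{j,k\}}$, and $u_j-u_k=\langle v,r\rangle_n$. Stability and (6) give
$$
(u_j-u_k)^2\le\|v\|_n^2\{Q(A)-Q(A\cup\{j,k\})\}\le3tR_A(j,k).
$$
By (A4), (5) and Lemma A1(b),
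$$
Q(A)-Q(J)=u^{\mathrm T}\Omega_Ju\le K\sum_{j<k}c_{jk}(u_j-u_k)^2\le3Kdt . \tag{A6}
$$
If $A$ is empty, the last step uses $R_\emptyset=R_{\{a\}}$ for any $a\in S$. Since $Q(J)\le Q(S)$, the first claim follows.

Put $h=\hat\beta^A-\hat\beta^S\in H_J$. Then $Zh=(P_J-P_S)\varepsilon-(P_J-P_A)y$, so (A5) and (A6) give
$$
\|Zh\|_n^2\le2\nu f+6Kdt\le tf/(4K)+6Kdt . \tag{A7}
$$
On the other hand, $\Omega_J\preceq KL\preceq2K\,\mathrm{diag}(L)$. Applying (2) to the vector with entries $h_j/(2KL_{jj})$ shows that $\|Zh\|_n^2\ge\sum_{j\in J}h_j^2/(2KL_{jj})$. Hence
$$
\sum_{j\in J}\frac{h_j^2}{tL_{jj}}\le\frac f2+12K^2d . \tag{A8}
$$

We next count the false inclusions. For $k\in A\setminus S$, stability, (A3) and Lemma A1(c) give $h_k^2\ge t\,\Omega_A(k,k)\ge tL^A_{kk}$. Since $c_{kj}\le L_{kk}$, Lemma A1(a) yields
$$
L^A_{kk}/L_{kk}\ge1-\sum_{j\in S\setminus A}\pi_{jk}.
$$
Each of the $d$ rows of $\pi$ sums to one, so the indices in $A\setminus S$ contribute at least $f-d$ to the sum in (A8). This also holds trivially when $A$ is empty. Therefore
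$$
\frac f2+\sum_{j\in S\setminus A}\frac{(\hat\beta_j^S)^2}{tL_{jj}}\le13K^2d . \tag{A9}
$$
This gives $f\le26K^2d$, and (A7) then gives the third claim.

Finally, let $D$ be the set of $j\in S\setminus A$ with $\delta_j|\hat\beta_j^S|\ge20K^2t^{1/2}$, and suppose that $d'=|D|\ge1$. By (4) and Lemma A1(c), we have $\delta_j^2L^S_{jj}\le1$ and $\delta_j^2c_{jk}\le1$ for $j\in S$ and $k\in J\setminus S$. Apply Lemma A1(a) with $S$ in place of $A$, and write $\pi'$ for the resulting matrix. Then
$$
\sum_{j\in D}\delta_j^2L_{jj}\le d'+\sum_{k\in J\setminus S}\sum_{j\in D}\pi'_{kj}\le d'+f .
$$
By the Cauchy–Schwarz inequality, the sum in (A9) is at least $400K^4d'^2/(d'+f)$. Adding $d'/2$ to both sides of (A9) and using the inequality of arithmetic and geometric means, we find
$$
28K^2d'\le\frac{d'+f}{2}+\frac{400K^4d'^2}{d'+f}\le13K^2d+\frac{d'}2\le14K^2d .
$$
Thus $d'\le d/2$. $\square$

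*Proof of Theorems* 1 *and* 2. We work on $\mathcal E$, and first show that $A\cup S$ is admissible for every set $A$ visited by the algorithm. At the initial level the empty set is stable.

Suppose that Step 2 starts at a level $t\ge\lambda^2$ from a $2t$-stable set $A$ with $A\cup S$ admissible. For any set $A'$, put
$$
\Psi(A')=Q(A')-Q(S)+4t|A'|/3 .
$$
Lemma A2 at level $2t$, with $|A|=s-d+f$ and $d\le s$, gives
$$
\Psi(A)\le6Kdt+\tfrac43t(s-d+26K^2d)\le41K^2st .
$$
For every set $A'$, (A5) gives $Q(A')\ge Q(A'\cup S)\ge Q(S)-\nu|A'\setminus S|$. Since $\nu\le t/8$,
$$
\Psi(A')\ge\tfrac{29}{24}\,t\,|A'\setminus S|\ge0 .
$$
Each move lowers $\Psi$ by more than $t/3$. Hence this level takes at most $123K^2s$ moves, and every set $A'$ visited satisfies $|A'\setminus S|\le34K^2s$. In particular $|A'\cup S|\le m$, which completes the induction and bounds the total number of moves.

Lemma A2 now applies to $\hat S$ with $t=\lambda^2$. By (4) and (A5),
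$$
\delta_j|\hat\beta_j^S-\beta_j^*|\le\nu^{1/2}\le\lambda .
$$
Thus each $j$ satisfying (7) has $\delta_j|\hat\beta_j^S|\ge20K^2\lambda$ and $\mathrm{sgn}(\hat\beta_j^S)=\mathrm{sgn}(\beta_j^*)$. With $d=|S\setminus\hat S|$, it follows that $d\le d/2+w$. Hence $d\le2w$ and $|\hat S\setminus S|\le52K^2w$. Moreover,
$$
\|Z(\hat\beta-\beta^*)\|_n^2\le26Kd\lambda^2+2\nu s\le27Ks\lambda^2 .
$$
This proves Theorem 2.

When $w=0$ we obtain $\hat S=S$, and hence parts (i) and (ii) of Theorem 1. Finally, $\hat\beta_j^S-\beta_j^*$ is sub-Gaussian with variance parameter $\sigma^2\Omega_S(j,j)/n$, so (8) follows from a union bound over $S$. $\square$

*Proof of Proposition* 1. The sign pattern that is negative only at $j$ belongs to a zero-sum vector with support $S$. Condition 1 for this pattern gives $1-2\omega_{kj}\le1-\xi$, so $\omega_{kj}\ge\xi/2$. Summing over $j$ gives $\xi\le2/s$.

Projection onto the affine hull of the active columns is a contraction that fixes $z_j$. By (A2),
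$$
\|z_k-z_j\|_n\ge(1-\omega_{kj})\,\Omega_S(j,j)^{-1/2}\ge\tfrac12(s-1)\xi\,(2/\varphi)^{1/2}\ge s\xi/(8\varphi)^{1/2}.
$$
The first term in (4) is at least $(2/\varphi)^{1/2}$, which exceeds the same bound because $s\xi\le2$. This proves (i).

Part (ii) is immediate for $|J|\le2$. Otherwise, fix $k\in J$ and apply the first step above to the support $J\setminus\{k\}$, obtaining $\omega_{kj}\ge0$. The form of the minimizer in (A2) gives $\omega_{kj}=-\Omega_J(j,k)/\Omega_J(k,k)$. Hence $\Omega_J(j,k)\le0$. $\square$

*Proof of Proposition* 2. We first show that $L\preceq\Omega_J$ implies (6). Put $r=(I-P_A)(z_j-z_k)$ and $u_l=\langle z_l,r\rangle_n$. Then $u$ is constant on $A$, $u_j-u_k=\|r\|_n^2$, and $u^{\mathrm T}Lu\le\|r\|_n^2$ by (A4). Hence $\|r\|_n^4\le R_A(j,k)\|r\|_n^2$, which is (6). Also, (5) forces the network to be connected, because $\Omega_J$ annihilates only constant vectors.

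In case (i), Proposition 1 allows us to take $L=\Omega_J$.

In case (ii), take $L=(I-11^{\mathrm T}/|J|)/4$. Then (2) gives $\Omega_J\preceq(4/\kappa)L$. The left-hand side of (6) vanishes if $j=k$ or $j,k\in A$, and is always at most 4. In the remaining case we may assume that $j\notin A$, and the vector $u=2e_j$ shows that $R_A(j,k)\ge4$.

In case (iii), let $L$ be the Laplacian defining $q$, and let $\bar u$ be the minimizing extension of $u\in\mathbb R^J$. For $h\in H_J$,
$$
2u^{\mathrm T}h-q(h)\le\bar u^{\mathrm T}L\bar u=u^{\mathrm T}L^Ju,
$$
with equality at $h=L\bar u$, which lies in $H_J$. Hence (2) gives $(Ka)^{-1}L^J\preceq\Omega_J\preceq a^{-1}L^J$. By Lemma A1(a), $(Ka)^{-1}L^J$ is the required Laplacian. $\square$

*Proof of Proposition* 3. If the minimum in (4) is attained at $k\notin S$, put $h=e_j-e_k$. Otherwise let $h$ be the minimizer in (A2) for $J=S$. Then $\beta'=\beta^*-\beta_j^*h$ has at most $s$ nonzero entries, and $\beta'_j=0$. The two mean vectors are at Euclidean distance $\sigma\Delta$, so (i) follows from the Neyman–Pearson lemma.

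In (ii), the $N+1$ supports are distinct, and any two of the mean vectors are at distance at most $4\sigma\Delta$. All pairwise Kullback–Leibler divergences are therefore at most $8\Delta^2$, and Fano's inequality gives the claim. $\square$

*Proof of Proposition* 4. We again work on $\mathcal E$. Under Condition 2 with $m\ge35K^2s$, an accepted lasso support $A$ has $|A\cup S|\le m$. Lemma A2 then applies to $A$ exactly as it did to $\hat S$.

Under the alternative assumptions in (i), it suffices to check that $S$ is $\lambda^2$-stable and that $\hat\beta^S$ has the correct signs. Adding a pair lowers $Q$ by at most $2\nu\le3\lambda^2$. By (A2) and the normalization, $\varphi\ge2\Omega_S(j,j)\ge1/2$. Hence
$$
\frac{\mathrm{sgn}(\beta_j^*)\hat\beta_j^S}{\Omega_S(j,j)^{1/2}}\ge\tfrac32\lambda(2\varphi)^{1/2}-\nu^{1/2}\ge\lambda ,
$$
and (A3) completes the check.

For (ii), put $\Lambda=512K(\log p)/n$ and assume that $\sigma^2/2\le Q(S)\le2\sigma^2$. The initial level is at least $Q(S)\ge\lambda_0^2$. As long as the level $t$ is at least $\lambda_0^2$, the proof of Theorem 1 shows that the current stable set satisfies
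$$
\sigma^2/4\le Q(S)-34K^2s\nu\le Q(A)\le2\sigma^2+3Kst .
$$
The algorithm continues only if $t>\Lambda Q(A)\ge2\lambda_0^2$, so the level never falls below $\lambda_0^2$. When it stops, $t\le\Lambda(2\sigma^2+3Kst)$ and $3Ks\Lambda\le1/2$, so $t\le32\lambda_0^2$. On $\mathcal E$, the proof of Theorem 1 holds simultaneously for all $\lambda\ge\lambda_0$ satisfying (7). Since $21\surd32<120$, the result follows. $\square$

*Proof of Corollary* 1. For a fixed admissible $J$, the extreme values of $\|Zh\|_2/(h^{\mathrm T}\Sigma h)^{1/2}$ over nonzero $h\in H_J$ are distributed as the extreme singular values of an $(n-1)\times(|J|-1)$ standard Gaussian matrix. These lie within $m^{1/2}+x$ of $(n-1)^{1/2}$ with probability at least $1-2\exp(-x^2/2)$ (Davidson & Szarek, 2001, Theorem II.13).

Take $x^2=2(m+1)\log p$ and a union bound over the at most $p^m$ admissible sets. We have $m^{1/2}+x\le3(m\log p)^{1/2}\le(n-1)^{1/2}/3$. Hence, with probability at least $1-2/p$,
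$$
\frac{4(n-1)}{9n}\,h^{\mathrm T}\Sigma h\le\|Zh\|_n^2\le\frac{16(n-1)}{9n}\,h^{\mathrm T}\Sigma h
$$
on $H_J$ for every admissible $J$. Proposition 2(iii) gives Condition 2 with $K=4K_0$. The claim about $\delta_j$ follows from (4) and (A2). $\square$
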